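\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mW}{\mathcal{W}}

\title{A Short Proof of the Multishot Capacity\\ of the Diamond and Butterfly Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the multishot capacity formulas of Cotardo, Matthews, Ravagnani and Shapiro for the Diamond and Butterfly Networks, where an adversary may corrupt one vulnerable edge per round. Over an alphabet of size $q\ge2$, the largest number of messages that can be sent in $i$ rounds is $q^i-1$ if the attacked edge is fixed and nodes process blocks of length $i$. It is $(q-1)^i$ if the attacked edge may change and nodes process each round separately. All four upper bounds follow from one observation: for every network code, the inputs split into at most $q-1$ classes of pairwise confusable words. No cut-set bound or network reduction is needed. We also prove the Multishot Double Cut-Set Bound when the first cut is an antichain, and show that it fails for arbitrary cuts.
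\end{abstract}

\section{Introduction}

In network coding, introduced in~\cite{ACLY}, intermediate nodes compute functions of the symbols they receive. Ravagnani and Kschischang~\cite{RK} set up a combinatorial model in which an adversary can alter symbols only on a prescribed set of edges. Beemer and Ravagnani~\cite{BR} found that such an adversary can force the network to give up one alphabet symbol: a single use of their Diamond Network $\mD$ conveys $q-1$ messages over an alphabet of size $q$; see also~\cite{BKR22}. Beemer, K{\i}l{\i}\c{c} and Ravagnani~\cite{BKR} obtained the same value for a Butterfly Network $\mB$.

Cotardo, Matthews, Ravagnani and Shapiro studied repeated use of $\mD$ in~\cite{CMRS23} and of $\mB$ in~\cite{CMRS}. They consider an adversary that keeps to the same edges (Scenario A.1) and one that may move between rounds (Scenario A.2). Their upper bound for $\mB$ has several stages. A multishot Double Cut-Set Bound leads to a $3$-level network, a second reduction leads to $\mD$, and the bounds for $\mD$ are taken from~\cite{CMRS23}. There, Scenario A.1 is handled by three lemmas and a quadratic count of fan-out sets, and Scenario A.2 by a separate argument. The latter uses the assertion \cite[Example IV.1]{CMRS23} that a one-error-correcting code of length $3$ has at most $q-1$ words, although the repetition code has $q$.

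In this paper, we replace all of these stages by Proposition~\ref{prop:label}. It labels the inputs with $q-1$ symbols so that inputs with equal labels can be confused. Labeling round by round then gives the capacities of both networks in both scenarios (Theorem~\ref{thm:main}, which is \cite[Propositions 4.2, 4.3, 5.6 and 5.7]{CMRS}). As in the proofs in~\cite{CMRS}, nodes process whole blocks in Scenario A.1 and single rounds in Scenario A.2.

Several ingredients are known. Bounding codes for a product channel by a partition into confusable classes goes back to Shannon~\cite{Sh}. The coding schemes for $\mD$ and $\mB$ are those of~\cite{BR,BKR}. The two attacks we use appear, for a pair of codewords of $\mD$, in \cite[Proposition IV.1, Claim C]{BR}. Removing a color by moving its vertices to other color classes is a standard step in graph coloring; see~\cite{IM}. Our contribution is to apply this step to all inputs of the network, which gives a bound that is preserved under products.

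Sections~\ref{sec:ex} and~\ref{sec:prelim} describe the networks and the model. Section~\ref{sec:main} proves the main theorem and applies the same method to two families of networks, one of which contains the Mirrored Diamond Network. Section~\ref{sec:cut} concerns the Double Cut-Set Bound, which the main theorem does not use. Section~\ref{sec:concl} concludes, and the appendix shows that the conventions on node processing cannot be exchanged.

\section{Motivating Example}\label{sec:ex}

Figure~\ref{fig} shows the two networks. In each, the adversary may corrupt at most one dashed edge per round.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth,
 v/.style={circle,draw,inner sep=1pt,minimum size=18pt,font=\small},
 l/.style={fill=white,inner sep=1pt,font=\scriptsize}]
\node[v] (s) at (0,0) {$S$};
\node[v] (a) at (1.8,1.2) {$V_1$};
\node[v] (b) at (1.8,-1.2) {$V_2$};
\node[v] (t) at (3.6,0) {$T$};
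\draw[->,dashed] (s) to node[l]{$e_1$} (a);
\draw[->,dashed] (s) to[bend left=20] node[l]{$e_2$} (b);
\draw[->,dashed] (s) to[bend right=20] node[l]{$e_3$} (b);
\draw[->] (a) to node[l]{$e_4$} (t);
\draw[->] (b) to node[l]{$e_5$} (t);
\node[v] (S) at (5.4,0) {$S$};
\node[v] (A) at (7.2,1.2) {$V_1$};
\node[v] (B) at (7.2,-1.2) {$V_2$};
\node[v] (C) at (9,0) {$V_3$};
\node[v] (D) at (10.8,0) {$V_4$};
\node[v] (E) at (12.6,1.2) {$T_1$};
\node[v] (F) at (12.6,-1.2) {$T_2$};
\draw[->,dashed] (S) to[bend left=20] node[l]{$e_1$} (A);
\draw[->,dashed] (S) to[bend right=20] node[l]{$e_2$} (A);
\draw[->,dashed] (S) to[bend left=20] node[l]{$e_3$} (B);
\draw[->,dashed] (S) to[bend right=20] node[l]{$e_4$} (B);
\draw[->] (A) to node[l]{$e_5$} (E);
\draw[->,dashed] (A) to node[l]{$e_6$} (C);
\draw[->,dashed] (B) to node[l]{$e_7$} (C);
\draw[->] (B) to node[l]{$e_8$} (F);
\draw[->,dashed] (C) to node[l]{$e_9$} (D);
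\draw[->] (D) to node[l]{$e_{10}$} (E);
\draw[->] (D) to node[l]{$e_{11}$} (F);
\end{tikzpicture}
\caption{The Diamond Network $\mD$ (left) and the Butterfly Network $\mB$ (right).}\label{fig}
\end{figure}

The vulnerable edges are $e_1,e_2,e_3$ in $\mD$ and $e_1,e_2,e_3,e_4,e_6,e_7,e_9$ in $\mB$.\footnote{This is the set drawn in \cite[Figure 1]{CMRS}. The list in \cite[Section 5.1]{CMRS} has $e_5$ in place of $e_7$. That is a misprint: if $e_5$ and $e_9$ were both vulnerable, $T_1$ could confuse any two inputs.} Consider the terminal $T$ of $\mD$ or the terminal $T_1$ of $\mB$. In both cases it receives two symbols:
\begin{itemize}
\item the symbol on $e_5$, which is a function of the symbols on two source edges;
\item a function of the symbol on one vulnerable edge $e^*$, where $e^*=e_1$ in $\mD$ and $e^*=e_9$ in $\mB$. Corrupting $e^*$ does not affect $e_5$.
\end{itemize}
The upper bound uses only this description and the fact that all source edges are vulnerable. The two networks can therefore be treated together.

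\section{Networks and Confusable Inputs}\label{sec:prelim}

A \textbf{network} is a finite directed acyclic multigraph with a source $S$ and one or more terminals. The source has no incoming edges, the terminals have no outgoing edges, and every vertex lies on a path from $S$ to a terminal. Each edge carries a symbol from an alphabet $\mA$ of size $q\ge2$. A \textbf{network code} $\mF$ assigns to each intermediate node a function from its incoming symbols to its outgoing symbols. An \textbf{input} is a word $x$ with one symbol for each edge leaving $S$.

The adversary knows $\mF$ and $x$. It may overwrite the symbols on at most $t$ edges from a fixed set $\mU$ of vulnerable edges. For $\mD$ and $\mB$ we have $t=1$. We write $\Omega_{\mF,T}(x)$ for the set of words that the terminal $T$ can then receive.

\begin{definition}
Inputs $x,x'$ are \textbf{confusable} at $T$ if $\Omega_{\mF,T}(x)\cap\Omega_{\mF,T}(x')\ne\emptyset$. A set of inputs is an \textbf{unambiguous code} if no two distinct members are confusable at any terminal.
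\end{definition}

The same terms apply to any channel $\Omega$, that is, any map from inputs to nonempty sets of outputs. We write $C_1(\Omega)$ for the base-$q$ logarithm of the largest size of an unambiguous code. The \textbf{product} of channels $\Omega_1,\dots,\Omega_i$ maps $(x^1,\dots,x^i)$ to $\Omega_1(x^1)\times\dots\times\Omega_i(x^i)$. It is written $\Omega^i$ if all factors equal $\Omega$.

For $i\ge1$ rounds, the two scenarios are as follows.
\begin{description}
\item[A.1] The adversary chooses at most $t$ vulnerable edges once, and may alter any of the symbols they carry during the $i$ rounds. Nodes process blocks of length $i$. This is a single use of the network over the alphabet $\mA^i$.
\item[A.2] The adversary chooses at most $t$ vulnerable edges anew in each round. In round $j$, the nodes apply a network code $\mF_j$ to the symbols of that round. The channel to $T$ is the product $\Omega_{\mF_1,T}\times\dots\times\Omega_{\mF_i,T}$.
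\end{description}
Our results hold whether or not the codes $\mF_j$ are required to be equal.

\begin{definition}
In either scenario, let $M_i$ be the largest size of an unambiguous code, over all choices of network codes. The \textbf{$i$-shot capacity} is $C_i=\frac1i\log_qM_i$.
\end{definition}

\section{Multishot Capacity via Labelings}\label{sec:main}

Fix a network code and a terminal $T$. A \textbf{labeling} at $T$ is a map $\lambda$, defined on all inputs, such that $x$ and $x'$ are confusable at $T$ whenever $\lambda(x)=\lambda(x')$. The next lemma is Shannon's argument~\cite{Sh}.

\begin{lemma}\label{lem:product}
Let $T$ be a terminal and $m$ a function. Suppose that, for every $q\ge2$, in a single use of the network over an alphabet of size $q$,
\begin{enumerate}
\item[(i)] some network code admits an unambiguous code of size $m(q)$;
\item[(ii)] every network code admits a labeling at $T$ with at most $m(q)$ labels.
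\end{enumerate}
Then $M_i=m(q^i)$ in Scenario A.1 and $M_i=m(q)^i$ in Scenario A.2.
\end{lemma}

\begin{proof}
Scenario A.1 is a single use over an alphabet of size $q^i$. Thus (i) gives the lower bound. Since a labeling is injective on an unambiguous code, (ii) gives the upper bound.

In Scenario A.2, using the scheme from (i) in each round conveys $m(q)^i$ messages. Conversely, let $\lambda_j$ be a labeling for $\mF_j$ as in (ii). Two inputs that are confusable at $T$ in every round are confusable for the product channel. Hence $(x^1,\dots,x^i)\mapsto(\lambda_1(x^1),\dots,\lambda_i(x^i))$ is injective on an unambiguous code.
\end{proof}

\subsection{Multishot Capacity of the Diamond and Butterfly Networks}

Fix a symbol $\star\in\mA$. We begin with the lower bound, using the schemes of~\cite{BR,BKR}.

\begin{proposition}\label{prop:scheme}
Each of $\mD$ and $\mB$ has a network code with an unambiguous code of size $q-1$.
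\end{proposition}

\begin{proof}
The source sends a symbol $a\ne\star$ on all its edges. A node fed by two source edges outputs their common value if they agree, and $\star$ otherwise. The node $V_3$ of $\mB$ outputs the symbol on $e_6$, unless that is $\star$, in which case it outputs the symbol on $e_7$. The remaining node copies its input.

Each terminal has an invulnerable edge ($e_5$ or $e_8$) coming from a node fed by two source edges. This edge carries $a$ or $\star$. If it carries $\star$, the only error occurred on one of those two source edges. The terminal's other edge then carries $a$: in $\mD$ the edge $e_1$ is intact, and in $\mB$ the node $V_3$ receives $a$ and $\star$ in some order. So every terminal recovers $a$.
\end{proof}

The following proposition gives the matching upper bound.

\begin{proposition}\label{prop:label}
Every network code for $\mD$ or $\mB$ admits a labeling with values in $\mA\setminus\{\star\}$, at $T$ or $T_1$ respectively.
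\end{proposition}

\begin{proof}
Let $f(x)$ be the symbol on $e_5$ when $x$ is sent and no error occurs. Let
\[
L(x)=\{f(y): y\text{ differs from }x\text{ in at most one coordinate}\},
\]
so that $f(x)\in L(x)$. We use two facts.
\begin{enumerate}
\item[(a)] \emph{$L(x)\cap L(x')\ne\emptyset$ for all $x,x'$.} Indeed, $f$ depends on only two coordinates. Changing the first of them in $x$ and the second in $x'$ makes the two words agree on both.
\item[(b)] \emph{If $f(x')\in L(x)$, then $x$ and $x'$ are confusable.} Indeed, when $x$ is sent, the adversary can corrupt a source edge so that $e_5$ carries $f(x')$. Let $z$ be the symbol that $e^*$ then delivers. When $x'$ is sent, the adversary can write $z$ on $e^*$. The terminal receives the same pair in both cases.
\end{enumerate}
If $f(x)\ne\star$, put $\lambda(x)=f(x)$. If $f(x)=\star$, let $\lambda(x)$ be any symbol other than $\star$, chosen from $L(x)$ if possible.

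Suppose that $\lambda(x)=\lambda(x')$. If $f(x)=f(x')$, then (b) applies. Otherwise exactly one of these two symbols is $\star$, say $f(x)=\star$, and then $\lambda(x)=f(x')$. If $L(x)\ne\{\star\}$, we have $f(x')=\lambda(x)\in L(x)$. If $L(x)=\{\star\}$, then (a) gives $f(x)\in L(x')$. In either case $x$ and $x'$ are confusable by (b).
\end{proof}

\begin{theorem}\label{thm:main}
For every alphabet of size $q\ge2$ and every $i\ge1$, the $i$-shot capacity of both $\mD$ and $\mB$ is
\[
C_i=\frac{\log_q(q^i-1)}{i}\ \text{ in Scenario A.1},\qquad
C_i=\log_q(q-1)\ \text{ in Scenario A.2}.
\]
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:scheme} and~\ref{prop:label}, Lemma~\ref{lem:product} applies with $m(q)=q-1$.
\end{proof}

\subsection{Multishot Capacity of Families $\mathfrak{C}_t$ and $\mathfrak{D}_t$}

Let $([a_1,a_2],[b_1,b_2])$ denote the network with $a_k$ edges from $S$ to $V_k$ and $b_k$ edges from $V_k$ to $T$, for $k=1,2$. The adversary may corrupt up to $t$ source edges. Following~\cite{BKR}, put $\mathfrak C_t=([t,t+1],[t,t])$ for $t\ge2$ and $\mathfrak D_t=([2t,2t],[1,1])$ for $t\ge1$. The Mirrored Diamond Network is $\mathfrak D_1$. Lemma~\ref{lem:product} also yields \cite[Propositions 4.4, 4.6 and 4.8]{CMRS}. The one-shot values are due to~\cite{BR,BKR}; we include schemes for completeness.

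\begin{proposition}\label{prop:families}
For all $q\ge2$ and $i\ge1$, the networks $\mathfrak C_t$ and $\mathfrak D_t$ have $C_i=1$ in both scenarios.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:product} with $m(q)=q$. For (i), the source sends any $a\in\mA$ on all its edges.

In $\mathfrak D_t$, each node outputs the symbol it receives more than $t$ times, or $\star$ if there is none. Both outputs lie in $\{a,\star\}$. At least one equals $a$, because one node suffers fewer than $t$ errors. The terminal decodes to an output other than $\star$ if there is one, and to $\star$ otherwise.

In $\mathfrak C_t$, the node $V_1$ forwards its inputs. The node $V_2$ sends a most frequent input symbol $s$ on one edge, and its multiplicity on the other $t-1$ edges. This is possible since $t+1\le q^{t-1}$ unless $t=q=2$, where the multiplicity is $2$ or $3$. The terminal can now tell whether $s$ occurs more than $t$ times among all $2t+1$ received symbols, which happens exactly when $s=a$. If $s\ne a$, then $a$ occurs at most $(t+1)/2$ times at $V_2$, so it is the strict majority at $V_1$.

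For (ii), label an input of $\mathfrak C_t$ by its first coordinate, and an input of $\mathfrak D_t$ by the error-free output of $V_2$. Given two inputs with equal labels, the adversary need only make them agree on $2t$ coordinates: the last $2t$ in $\mathfrak C_t$, and those entering $V_1$ in $\mathfrak D_t$. It does so with at most $t$ changes to each input.
\end{proof}

\section{The Multishot Double Cut-Set Bound}\label{sec:cut}

We turn to the general bound \cite[Theorem 5.3]{CMRS}, which extends \cite[Theorem 8.6]{BKR}. It is stated there for arbitrary cuts, and in that generality it is false (Remark~\ref{rem:cut}). We prove a version that holds for all cuts and agrees with it when the first cut is an antichain. The proof is the data processing argument of~\cite{BKR,CMRS}, written as a single inclusion.

Fix a network code $\mF$ and a terminal $T$. Let $\mE_1,\mE_2$ be edge cuts between $S$ and $T$, with $\mE_1$ preceding $\mE_2$. This means that every path from $S$ to an edge of $\mE_2$ contains an edge of $\mE_1$. Tracing back from $\mE_2$ until $\mE_1$ is first met expresses the symbols on $\mE_2$ as a function $\Phi$ of those on $\mE_1$. In the same way, the symbols entering $T$ are a function $\Psi$ of those on $\mE_2$.

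Let $\mW$ be the set of edges in $\mU\cap\mE_1$ that lie on no directed path together with another edge of $\mE_1$. Let $\Gamma_\mF$ be the channel that takes a word on $\mE_1$, changes at most $t$ of its coordinates in $\mW$, and applies $\Phi$. If $\mE_1$ is an antichain, then $\mW=\mU\cap\mE_1$ and $\Gamma_\mF$ is the channel from $\mE_1$ to $\mE_2$ of~\cite{CMRS}.

\begin{theorem}\label{thm:cut}
With the above notation, $C_1(\Omega_{\mF,T}^i)\le C_1(\Gamma_\mF^i)$ for every network code $\mF$ and every $i\ge1$.
\end{theorem}

\begin{proof}
Let $\sigma(x)$ be the word on $\mE_1$ when $x$ is sent and no error occurs. Let $y$ differ from $\sigma(x)$ in at most $t$ coordinates, all in $\mW$, and let the adversary write the entries of $y$ on these edges. No attacked edge precedes another edge of $\mE_1$. Hence $\mE_1$ delivers $y$, and $\mE_2$ delivers $\Phi(y)$.

Every path that starts with an attacked edge $e$ and ends at $T$ meets $\mE_2$. Otherwise, extending it back to $S$ would give an edge of $\mE_2$, and hence an edge of $\mE_1$, strictly before $e$. So $T$ receives $\Psi(\Phi(y))$, and we have shown that
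\[
\Psi\bigl(\Gamma_\mF(\sigma(x))\bigr)\subseteq\Omega_{\mF,T}(x).
\]
Now apply $\sigma$ in each round. By the inclusion, two inputs whose images are equal or confusable for $\Gamma_\mF^i$ are confusable for $\Omega_{\mF,T}^i$. Thus $\sigma$ maps an unambiguous code injectively onto an unambiguous code.
\end{proof}

\begin{remark}\label{rem:cut}
For arbitrary cuts, $\mW$ cannot be replaced by $\mU\cap\mE_1$, even if $i=1$ and the right-hand side is maximized over $\mF$. Take $\mA=\{0,1,2\}$, $t=1$ and vertices $S,P,Q,T$. There are two edges for each of $S\to P$, $S\to Q$, $P\to Q$ and $P\to T$, and one edge $Q\to T$. Only the edges $S\to P$ are vulnerable.

Let $\mE_1=\mE_2$ consist of the two vulnerable edges and the edge $Q\to T$. For the channel on this cut, two words that agree on $Q\to T$ are confusable, so an unambiguous code has at most three words. Yet the network conveys four messages. The source sends $u\in\{0,1\}^2$ to both $P$ and $Q$. The node $P$ replaces any $2$ by $0$ and sends the result $u'$ to $Q$ and $T$. The node $Q$ sends the position where $u'$ differs from $u$, or $0$ if $u'=u$. Then $T$ recovers $u$.

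The example also exceeds the Singleton-type formula quoted for arbitrary cuts in \cite[Theorem 3.6]{CMRS}. It works because $Q$ learns of the error through edges that cross the cut backwards. This effect was studied by Kim, Ho, Effros and Avestimehr~\cite{KHEA}.
\end{remark}

\section{Conclusion}\label{sec:concl}

A single labeling determines the multishot capacity of the Diamond and Butterfly Networks in both scenarios. Table~\ref{tab} lists the values proved in this paper.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Network & $C_i$ in A.1 & $C_i$ in A.2 & Result\\ \hline
$\mD$, $\mB$ & $\frac1i\log_q(q^i-1)$ & $\log_q(q-1)$ & Theorem~\ref{thm:main}\\ \hline
$\mathfrak C_t$, $\mathfrak D_t$ & $1$ & $1$ & Proposition~\ref{prop:families}\\ \hline
\end{tabular}
\caption{Multishot capacities over an alphabet of size $q\ge2$.}\label{tab}
\end{table}

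We have not treated the remaining families $\mathfrak A_t$, $\mathfrak B_s$ and $\mathfrak E_t=([t,t+1],[1,1])$ of~\cite{CMRS}, apart from their common first member $\mD$. Hojny, K{\i}l{\i}\c{c}, Kurz and Ravagnani \cite[Theorem 3.8]{HKKR} show that $\mathfrak E_t$ has $M_1=\lfloor(q-\alpha)/(k+1)\rfloor$, where $t=2k+\alpha$ and $\alpha\in\{0,1\}$. Replacing $q$ by $q^i$ gives $M_i$ in Scenario A.1. For $t=2$, $q=4$ and $i=2$ this is $8$, whereas \cite[Proposition 4.9]{CMRS} gives $14$, so that proposition does not hold in general. A labeling of $\mathfrak E_t$ with $M_1$ labels for every network code would settle Scenario A.2 as well.

\appendix
\section{The Role of the Conventions}

The formulas of Theorem~\ref{thm:main} depend on the conventions of Section~\ref{sec:prelim}. The following observations are not used in its proof.

\paragraph{Scenario A.1 needs block processing.}
Suppose that $i\ge2$, that nodes process each round separately, and that $C$ is an unambiguous code of size $q^i-1$ for $\mD$ or $\mB$. Use the notation of Proposition~\ref{prop:label} over the alphabet $\mA^i$. By (b), the map $f$ is injective on $C$, so $f(C)$ misses exactly one block $w$. Again by (b), $L(x)\subseteq\{f(x),w\}$ for all $x\in C$, and then (a) gives $w\in L(x)$. Choose $x\in C$ with $f(x)$ different from $w$ in every round. Carry out the attack that turns $f(x)$ into $w$ in the first round only. This produces a third element of $L(x)$, a contradiction.

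The lower bound in \cite[Proposition III.1]{CMRS23} avoids blocks by forcing the adversary to change the attacked symbol in every round. Under that restriction the upper bound fails. For $q=i=2$, such an adversary preserves the parity of every block, so $\mD$ conveys four messages by forwarding $e_1$ and $e_2$.

\paragraph{Scenario A.2 needs processing round by round.}
Let $q=i=2$ and allow block processing against a moving adversary. Run the scheme of Proposition~\ref{prop:scheme} with messages $00$ and $11$ and with $\star=01$, changing one rule. A node fed by two source edges outputs $bb$ if both edges deliver $b$ in some round, and $\star$ otherwise. An output $bb$ is correct, since each round has at most one error. An output $\star$ means that the errors of both rounds occurred on those two edges. Decoding therefore works as before, and two messages are conveyed, although $(q-1)^i=1$.

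\begin{thebibliography}{99}

\bibitem{ACLY} R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, Network information flow, \emph{IEEE Trans. Inf. Theory} 46(4) (2000), 1204--1216.

\bibitem{BKR} A. Beemer, A. B. K{\i}l{\i}\c{c} and A. Ravagnani, Network decoding, \emph{IEEE Trans. Inf. Theory} 69(6) (2023).

\bibitem{BKR22} A. Beemer, A. B. K{\i}l{\i}\c{c} and A. Ravagnani, Network decoding against restricted adversaries, \emph{IFAC-PapersOnLine} 55(30) (2022), 236--241.

\bibitem{BR} A. Beemer and A. Ravagnani, The curious case of the Diamond Network, arXiv:2107.02144 (2021).

\bibitem{CMRS23} G. Cotardo, G. L. Matthews, A. Ravagnani and J. Shapiro, Multishot adversarial network decoding, arXiv:2307.08839 (2023).

\bibitem{CMRS} G. Cotardo, G. L. Matthews, A. Ravagnani and J. Shapiro, Multishot capacity of networks with restricted adversaries, arXiv:2506.03361 (2025).

\bibitem{HKKR} C. Hojny, A. B. K{\i}l{\i}\c{c}, S. Kurz and A. Ravagnani, Capacity of non-separable networks with restricted adversaries, arXiv:2603.08246 (2026).

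\bibitem{IM} R. W. Irving and D. F. Manlove, The b-chromatic number of a graph, \emph{Discrete Appl. Math.} 91 (1999), 127--141.

\bibitem{KHEA} S. Kim, T. Ho, M. Effros and A. S. Avestimehr, Network error correction with unequal link capacities, arXiv:1011.3870 (2010).

\bibitem{RK} A. Ravagnani and F. R. Kschischang, Adversarial network coding, \emph{IEEE Trans. Inf. Theory} 65(1) (2019), 198--219.

\bibitem{Sh} C. E. Shannon, The zero error capacity of a noisy channel, \emph{IRE Trans. Inf. Theory} 2(3) (1956), 8--19.

\end{thebibliography}

\end{document}
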